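# One Synthesizing Control Solves the Local Boundary Value Problem for All Smooth Systems with Controllable Linearization

Claude

*Autonomous unpublished manuscript*

For given dimensions and a given bound on the control, we prove that there is a single memoryless feedback, smooth before the final time, with the following property. It transfers every $n$-dimensional system of class $C^{2n+2}$ with controllable linearization at an equilibrium from any nearby state exactly to any nearby state in unit time. The feedback contains no information about the right-hand side; only the size of the neighborhood depends on the system. The final state need not be an equilibrium, and the transfer stays exact under all unknown perturbations that are small in $C^{2n+2}$. We also treat compact families of strongly accessible analytic systems whose velocity sets are nowhere contained in a line. For these, any continuous family of Lipschitz model-based feedbacks can be imitated by one model-free feedback under the same control constraint. The results are existence theorems and assume exact measurement of the state.

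## 1. Introduction

A boundary value problem (BVP) for a control system asks for a control that joins two given states in a given time. Kvitko, Firyulina and Eremin [1] solved the local BVP by feedback for right-hand sides of class $C^{4n}$ satisfying the Kalman condition. Their feedback is assembled from a long Taylor expansion at the final state, and must be recomputed for each system, final state and constant perturbation. We ask how much of this information a feedback needs, and prove that it needs none.

Control without a model has been studied from several sides. Prescribed-time controllers [2–5] tolerate uncertainty, but typically require a normal or triangular form and steer to an equilibrium. The universal controllers of Nussbaum [6] and Mårtensson [7] and the periodic controllers of Miller [8] have an internal state and give asymptotic or approximate results. Memoryless oscillating feedback gives practical stability when a control Lyapunov function is known [9]. Simultaneous stabilization of finite and countable families is treated in [10]. We know of no published result that gives exact transfer by one memoryless feedback even for a full neighborhood of one general underactuated system.

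Consider the system
$$\dot x=f(x,u)+F(t,x,u),\qquad x\in R^n,\ u\in R^r,\ t\in[0,1],\tag{1.1}$$
where $F$ is a perturbation and
$$f\in C^{2n+2}(R^n\times R^r;R^n),\qquad f(0,0)=0,\tag{1.2}$$
$$\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n,\qquad A=\partial_xf(0,0),\ B=\partial_uf(0,0).\tag{1.3}$$
Since $2n+2\le 4n$, all systems of [1] are included. To meet the constraint $|u|<N$ we use the ball $U=\{|u|\le N/2\}$. A *synthesizing control* is a $C^\infty$ map $k:[0,1)\times R^n\to U$.

**Problem:** To find a synthesizing control, independent of $f$, $F$, $x_0$ and $\bar x$, such that (1.1) with $u=k(t,x-\bar x)$ has a solution satisfying
$$x(0)=x_0,\qquad \lim_{t\to1}x(t)=\bar x.\tag{1.4}$$

**Theorem 1.** For all $n,r,N$ there is a synthesizing control $k$, with $k(t,0)=0$, that has the following property. For every $f$ satisfying (1.2), (1.3) and every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, whenever
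$$|x_0|<\varepsilon,\qquad|\bar x|<\varepsilon,\qquad\|F\|_{C^{2n+2}([0,1]\times R^n\times U)}<\varepsilon,$$
the solution of (1.1) with $u=k(t,x-\bar x)$ and $x(0)=x_0$ satisfies (1.4) and stays within distance $\delta$ of $\bar x$.

The method also gives global results. Let $\Theta$ be a compact metric space. Let $f_\theta(t,x,u)$, $\theta\in\Theta$, be pairwise different real analytic maps $R\times R^n\times R^r\to R^n$ whose derivatives of all orders are continuous in $(\theta,t,x,u)$. Assume that at every $(\theta,t,x)$
$$\text{the Lie algebra generated by }X_u=\partial_t+f_\theta(t,x,u)\cdot\partial_x,\ u\in U,\text{ has rank }n+1,\tag{1.5}$$
$$f_\theta(t,x,U)\text{ is not contained in a line.}\tag{1.6}$$

**Theorem 2.** For such a family, let $\kappa(\theta,t,x)\in U$ be continuous and locally Lipschitz in $x$. Suppose that the solutions of $\dot x=f_\theta(t,x,\kappa)$ starting in a compact set $K$ exist on $[0,1]$. Then for every $\delta>0$ there is a smooth $k(t,x)\in U$ such that the solutions of $\dot x=f_\theta(t,x,k)$ differ from them by less than $\delta$, for all $\theta\in\Theta$, $x(0)\in K$ and $t\in[0,1]$.

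For the linearization $A(t),B(t)$ along a motion we use Krasovskii's condition [11] at the final time:
$$\operatorname{rank}(L_0(1),\dots,L_{n-1}(1))=n,\qquad L_0=B,\quad L_{i+1}=AL_i-\dot L_i.\tag{1.7}$$

**Theorem 3.** For the same family, let program controls $u_\theta:[0,1]\to\operatorname{int}U$ depend continuously on $\theta$ in $C^{2n}$. Suppose that each $u_\theta$ transfers $\dot x=f_\theta$ from $x_0$ to $\bar x$, with (1.7) along this motion. Then one synthesizing control transfers every system of the family from every state in a neighborhood of $x_0$ exactly to $\bar x$.

The proof has two parts. First we construct an auxiliary control that solves the BVP using finitely many Lie derivatives of the right-hand side at the current point. Then we show that a memoryless feedback can act as if it knew these derivatives. Thin moving layers either trap a trajectory or let it pass, according to its velocity, and so perform a comparison. A separation argument shows that such comparisons, nested at different scales, generate all the dependence on the model that is needed.

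The layers use the idea of sliding modes with a periodic switching function [12]. The auxiliary control is of the Gramian type used by Korobov [13]. The duality argument is in the spirit of de Branges' proof of the Stone–Weierstrass theorem [14].

## 2. Auxiliary control construction

Let $\varphi_\theta(t,x,v)$ be defined for $1-\rho\le t\le1$, $|x|\le\rho$, $|v|\le\rho$, and depend continuously in $C^{2n}$ on a parameter $\theta$ from a compact metric space. We usually omit $\theta$; all estimates are uniform in it. For the system $\dot x=\varphi(t,x,v)$ put $s=1-t$ and
$$X=\partial_t+\varphi(t,x,0)\cdot\partial_x,\qquad L_0=\partial_v\varphi(t,x,0),\qquad L_{i+1}=\partial_x\varphi(t,x,0)L_i-XL_i.$$
Assume that
$$\operatorname{rank}(L_0,\dots,L_{n-1})(1,0)=n\quad\text{for all }\theta.\tag{2.1}$$

Call solutions with $v=0$ *free*. For small $s$ and $|x|\le\rho/2$, let $\zeta(t,x)$ be the value at time 1 of the free solution through $(t,x)$. Define
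$$M(\sigma)=\sum_{i<n}\frac{\sigma^i}{i!}L_i(1,0),\qquad W=\int_0^s\sigma^{2n+1}MM^Td\sigma,\qquad V=\zeta^TW^{-1}\zeta.$$
These quantities refer to the future. Their predictions from data at the current point $(t,x)$ are
$$\tilde\zeta=\sum_{l=0}^{2n}\frac{s^l}{l!}X^lx,\qquad \tilde M(\sigma)=\sum_{i+l<n}\frac{\sigma^is^l}{i!\,l!}X^lL_i,\qquad\tilde W=\int_0^s\sigma^{2n+1}\tilde M\tilde M^Td\sigma.$$
The auxiliary control is
$$v_\theta(t,x)=-\tfrac12s^{2n+1}\tilde M(s)^T\tilde W^{-1}\tilde\zeta.\tag{2.2}$$

**Lemma 1.** There are $s_*\in(0,\rho)$ and $C>0$ such that, on the funnel
$$\Omega_\theta=\{(t,x):0<s\le s_*,\ |x|\le\rho/2,\ V\le3\},$$
the control (2.2) is defined and continuous in $(\theta,t,x)$, and $|x|+|v_\theta|\le Cs<\rho/2$. Moreover, $\dot V\le C$ along solutions of $\dot x=\varphi(t,x,v_\theta)$ in $\Omega_\theta$.

*Proof.* All norms on polynomials of degree less than $n$ are equivalent. After the substitution $\sigma=s\tau$, this shows that
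$$s^{-n-1}(\xi^TW\xi)^{1/2},\qquad\max_{0\le\sigma\le s}|M(\sigma)^T\xi|,\qquad\sum_{i<n}s^i|L_i(1,0)^T\xi|$$
are comparable. By (2.1), the last quantity lies between $cs^{n-1}|\xi|$ and $C|\xi|$. Hence
$$W^{1/2}=O(s^{n+1}),\quad W^{-1/2}=O(s^{-2n}),\quad R(\sigma):=s^{n+1}W^{-1/2}M(\sigma)=O(1)\tag{2.3}$$
for $0\le\sigma\le s$.

Put $y=W^{-1/2}\zeta$. In the funnel $|y|^2\le3$, so $\zeta=O(s^{n+1})$ and $x=O(s)$. Taylor's formula along the free solution gives $\tilde\zeta=\zeta+O(s^{2n+1})$ and $\tilde M(\sigma)=M(\sigma)+O(s^n)$. By (2.3),
$$W^{-1/2}\tilde\zeta=y+O(s),\quad s^{n+1}W^{-1/2}\tilde M=R+O(s),\quad W^{-1/2}\tilde WW^{-1/2}=I+O(s).$$
Thus $\tilde W$ is invertible for small $s$, and
$$v_\theta=-\tfrac12s^n\big(R(s)^Ty+O(s)\big).\tag{2.4}$$

Since $X\zeta=0$, we have $X(\partial_x\zeta\,L_i)=-\partial_x\zeta\,L_{i+1}$. Also $\partial_x\zeta=I$ at $t=1$. Expanding backward from time 1 along the free solution gives $\partial_x\zeta\,L_0=M(s)+O(s^n)$. Along the controlled solution, therefore,
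$$\dot\zeta=\partial_x\zeta\,\big(\varphi(t,x,v_\theta)-\varphi(t,x,0)\big)=M(s)v_\theta+O(s^{2n}).$$
By (2.3) and (2.4), $W^{-1/2}\dot\zeta=-\frac1{2s}R(s)R(s)^Ty+O(1)$. As $\dot W=-s^{2n+1}M(s)M(s)^T$, we obtain
$$\dot V=2y^TW^{-1/2}\dot\zeta+s^{-1}|R(s)^Ty|^2=O(1).\qquad\square$$

## 3. Realizable fields

In this section and the next, $\Theta$ is any compact metric space, $Z\subset\Theta\times[0,1]\times R^n$ is compact, and $g:Z\times U\to R^n$ is continuous. Write $z=(\theta,t,x)$ and $g_u=g(\cdot,u)$. A *field* is a map $P:Z\to R^n$ with $P(z)\in\operatorname{conv}g(z,U)$. A *feedback* is a map $k\in C^\infty(R\times R^n;U)$. Fields may depend on $\theta$, while feedbacks may not.

An *arc* is a curve $z(t)=(\theta,t,x(t))\in Z$, defined on a closed interval, with $\theta$ fixed and $x$ Lipschitz with constant $\max|g|$. Arcs form a compact metric space under the Hausdorff distance. An arc is a *$P$-arc* if $\dot x=P(z)$, and a *$k$-arc* if $\dot x=g(z,k(t,x))$. For a continuous field $P$, the defect
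$$\Delta_P=\max_{t',t''}\Big|x(t'')-x(t')-\int_{t'}^{t''}P(z(t))\,dt\Big|$$
is a continuous function of the arc, vanishing exactly on $P$-arcs.

A continuous field $P$ is *realizable* if for every $\delta>0$ there is a feedback $k$ with $\Delta_P\le\delta$ on all $k$-arcs. Let $\mathcal C$ be the set of realizable fields. It contains every $g_u$ and is closed under uniform convergence.

**Remark 1.** Let $P_j\in\mathcal C$, let $P$ be a continuous field, and let $\Delta_P\to0$ uniformly on $P_j$-arcs. Then $P\in\mathcal C$. Indeed, for large $j$ the function $\Delta_{P_j}$ has a positive lower bound on the compact set $\{\Delta_P\ge\delta\}$.

Call a continuous map $H:Z\to R^d$ *readable* if
$$P+b(H)(Q-P)\in\mathcal C$$
for all $P,Q\in\mathcal C$ and all continuous $b:R^d\to[0,1]$.

**Lemma 2.** The map $(t,x)$ is readable; in particular, $\mathcal C$ is convex. If $b(t,0)=0$ for all $t$, then $g_0+b(Q-g_0)$ is realized by feedbacks that vanish at $x=0$.

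*Proof.* Let $k_P,k_Q$ realize $P,Q$ with defect at most $j^{-2}$. With $\{jt\}$ the fractional part, the sets
$$\Gamma_1=\big\{1/j\le\{jt\}\le b-1/j\big\},\qquad\Gamma_0=\big\{b+1/j\le\{jt\}\le1-1/j\big\}\cup\{b=0\}$$
are closed and disjoint. Choose a smooth $\chi(t,x)\in[0,1]$ equal to $i$ on $\Gamma_i$, and put $k=(1-\chi)k_P+\chi k_Q$.

During one period of length $1/j$, the functions $b,P,Q$ vary by $o(1)$ along any arc, uniformly as $j\to\infty$. So a $k$-arc is a $k_Q$-arc on a subinterval of length $(b+o(1))/j$, and a $k_P$-arc on a subinterval of length $(1-b+o(1))/j$. Its increment differs from the integral of $P+b(Q-P)$ by $o(1/j)$. Summing over the periods proves the first statement. For the second, take $k_P=0$. $\square$

A feedback that serves all systems has to leave the equilibrium at rest. Switching the control off near $x=0$ may, however, make trajectories stick there. The next lemma confines this effect to the closed set
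$$E=\{z\in Z:\ x=0,\ g_0(z)\wedge g_u(z)=0\text{ for all }u\in U\}.$$
Here and below, $c_\epsilon$ is the 1-periodic function that rises linearly from $0$ to $\epsilon$ on $[0,\frac12]$ and falls linearly back on $[\frac12,1]$.

**Lemma 3.** Let $T\in\mathcal C$, and let $\mathcal B$ be the set of arcs with $\dot x=T(z)$ for almost every $t$ such that $z(t)\notin E$. Then every open set containing $\mathcal B$ contains all $k$-arcs of some feedback with $k(t,0)=0$.

*Proof.* Call a set of arcs *attainable* if it has the property asserted for $\mathcal B$. By compactness, if sets $\mathcal B_j$ are attainable, so is any set containing all subsequential limits of sequences of arcs $z_j\in\mathcal B_j$.

For $P\in\mathcal C$, let $\mathcal B(P)$ consist of the arcs that satisfy $\dot x=P$ almost everywhere outside $\{x=0,\ g_0\wedge P=0\}$. By Lemma 2, the arcs of $g_0+\min(1,j|x|)(P-g_0)$ form an attainable set. Their limits satisfy $\dot x=g_0+a(t)(P-g_0)$, with $0\le a\le1$, and $a=1$ where $x\ne0$. For almost every $t$ with $x(t)=0$ we have $\dot x=0$, which forces $g_0\wedge P=0$. Hence $\mathcal B(P)$ is attainable.

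Choose a dense sequence $u_i$ in $U$. For $0\le\sigma\le\epsilon<1/2$ put
$$T^\sigma=T+\sum_{i\ge1}\sigma^i(g_{u_i}-T).$$
The fields $P_j=T^{c_\epsilon(jt)}$ belong to $\mathcal C$, by Lemma 2 and closedness. If $x=0$ and $z\notin E$, then $g_0\wedge T^\sigma$ is a nonzero analytic function of $\sigma\in(-1,1)$. So the closed set
$$\Sigma=\{(z,\sigma)\in Z\times[0,\epsilon]:\ x=0,\ g_0\wedge T^\sigma=0\}$$
has finite fibers over $Z\setminus E$.

Let arcs $z_j\in\mathcal B(P_j)$ converge to $z$. Let $J$ be a closed interval, interior to the domain of $z$, on which $z$ avoids $E$. The images of Lebesgue measure on $J$ under $t\mapsto(z_j(t),c_\epsilon(jt))$ converge weakly to the image of $dt\,d\sigma/\epsilon$ under $(t,\sigma)\mapsto(z(t),\sigma)$. The closed set $\Sigma$ has limit measure zero, so the time spent in it tends to zero. Thus $|\dot x-T|\le C\epsilon$ almost everywhere on $J$, with $C$ depending only on $\max|g|$.

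The arcs satisfying this inequality outside $E$ therefore form an attainable set. Letting $\epsilon\to0$ completes the proof. $\square$

## 4. Auxiliary lemmas

Let $H:Z\to R^d$ be readable, with first components $t,x$. Assume that $H$ is *regular*: for each $\theta$ it is the restriction of a $C^1$ function of $(t,x)$, and $\partial_tH,\partial_xH$ are continuous on $Z$. The *lift* of a field $P$ is
$$\hat P=\partial_tH+\partial_xH\,P=(1,P,\dots)\in R^d.$$
It is the velocity of $H$ along $P$-arcs.

Put $w(p,q,c)=(c-p)/(q-p)$ if $c$ lies strictly between $p$ and $q$, and $w=0$ otherwise. The average
$$w_\epsilon(p,q)=\frac1\epsilon\int_0^\epsilon w(p,q,c)\,dc$$
is continuous in $(p,q)$, by dominated convergence.

**Lemma 4.** Let $\psi$ be an affine function on $R^d$, let $P,Q\in\mathcal C$, and put $p=\psi(\hat P)$, $q=\psi(\hat Q)$. Then $P+w_\epsilon(p,q)(Q-P)\in\mathcal C$.

*Proof.* All lifts have first component 1, so we may assume that $\psi$ is linear. Let $\beta:R\to[0,1]$ be continuous with period $j^{-2}$, equal to 1 at the multiples of the period, and equal to 0 at distance at least $j^{-4}$ from them. Put
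$$c(t)=c_\epsilon(jt),\qquad y=\psi(H)-\int_0^tc(\tau)\,d\tau,\qquad P_j=P+\beta(y)(Q-P).$$
Since $H$ is readable, $P_j\in\mathcal C$. Along a $P_j$-arc,
$$\dot y=(1-\beta(y))(p-c)+\beta(y)(q-c).\tag{4.1}$$

Fix $\gamma>0$ and consider one period of $c$. On it, $p,q$ differ by $o(1)$ from their initial values $p_0,q_0$. Discard the times when $c$ is within $\gamma$ of $p_0$ or $q_0$. They make up a fraction at most $4\gamma/\epsilon$ of the period. At most six intervals remain, and for large $j$ each is of one of two types.

If $c$ is not between $p_0$ and $q_0$, then $y$ is monotone, with speed at least $\gamma/2$. It crosses $O(j)$ bumps of $\beta$, each of width at most $2j^{-4}$. So $\int\beta\,dt=o(1/j)$.

If $c$ is between $p_0$ and $q_0$, the levels where $\beta=1$ block $y$ in one direction, and those where $\beta=0$ block it in the other. So $y$ changes by at most $j^{-2}$. Integrating (4.1) and dividing by $q_0-p_0$, whose modulus is at least $2\gamma$, gives $\int\beta\,dt=\int w(p_0,q_0,c)\,dt+o(1/j)$.

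Thus the mean of $\beta$ over the period is within $4\gamma/\epsilon+o(1)$ of $w_\epsilon(p_0,q_0)$, uniformly over arcs and periods. Since $\gamma$ is arbitrary, Remark 1 applies. $\square$

Call $z,z'\in Z$ *alike* for $H$ if $H(z)=H(z')$ and at least one of the following holds:

- $\hat g_u(z)=\hat g_u(z')$ for all $u\in U$;
- all the points $\hat g_u(z),\hat g_u(z')$, $u\in U$, lie on one line.

**Lemma 5.** A continuous field $T$ is realizable in each of the following cases:

(a) $T=P+a(Q-P)$, where $P,Q\in\mathcal C$ and the continuous function $a:Z\to[0,1]$ takes equal values at alike points;

(b) $\hat T$ takes equal values at alike points.

In particular, by (a), every continuous map that takes equal values at alike points is readable.

*Proof.* We identify fields with their lifts and drop the hats. Suppose $T\notin\mathcal C$. We find a best approximation to $T$ and then improve it.

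*Step 1: the best approximation.* The Hahn–Banach and Riesz theorems give a vector measure that strictly separates $T$ from $\mathcal C$. Let $\nu$ be its variation, and let $\mathcal R$ be the set of Borel fields in the $L^2(\nu)$-closure of $\mathcal C$. Then $T\notin\mathcal R$. The set $\mathcal R$ is convex and closed under pointwise limits. Passing to almost everywhere convergent subsequences shows that it is also closed under mixing with weights $b(H)$ and under the operation of Lemma 4.

Let $G\in\mathcal R$ be nearest to $T$. Call $D$ a *move* if $G+D\in\mathcal R$. Moves form a convex set containing zero, and each satisfies
$$\int\langle T-G,D\rangle\,d\nu\le0.\tag{4.2}$$
By Lusin's theorem, there is a compact $Z_0\subset\{G\ne T\}$ of positive measure on which $G$ is continuous. Fix $z_0$ in the support of $\nu|_{Z_0}$, and put
$$G_0=G(z_0),\qquad h=T(z_0)-G_0\ne0.$$
Continuity at $z_0$ will mean continuity along $Z_0$.

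*Step 2: cuts and filters.* Let $D$ be a move and $\psi$ an affine function. Define the *cut* of $D$ by the hyperplane $\psi=0$ pointwise. Where $\psi(G)\psi(G+D)<0$, it is $\lambda D$ with $\psi(G+\lambda D)=0$. Elsewhere it is zero. The cut is a move, because it is the pointwise limit of
$$w_\epsilon\big(\psi(G),\psi(G+\alpha D)\big)\,\alpha D$$
as first $\epsilon\downarrow0$ and then $\alpha\uparrow1$.

Now let $D$ be continuous at $z_0$, with $D(z_0)=e\ne0$. Fix a basis of linear functionals $\xi_1,\dots,\xi_d$, depending only on $e$, with all $\xi_i(e)=1$. For small $\eta>0$, take the hyperplanes $\xi_i(\cdot-G_0)=\lambda$ with
$$\lambda=1-(d+1)\eta\pm i\eta,\qquad\lambda=\tfrac34\pm i\eta\qquad(i=1,\dots,d),$$
and one more with $i=1$, $\lambda=\frac12$. Cut $D$ by these in order of decreasing $\lambda$, and call the result $\Phi_\eta D$. This move is a nonnegative multiple of $D$ at each point. It is continuous at $z_0$, with value $e/2$.

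Suppose that $\eta\to0$ along a sequence and $\Phi_\eta D(z_\eta)\ne0$. Here $D$ may depend on $\eta$, but $e$ is fixed. Denote limits of values at $z_\eta$ by a star, passing to a subsequence so that they exist. We claim that
$$G^*=G_0+\tau e,\qquad G^*+D^*=G_0+\tau'e,\qquad G^*+(\Phi_\eta D)^*=G_0+e/2\tag{4.3}$$
for some $\tau\le\frac12$ and $\tau'\ge1$.

Indeed, at $z_\eta$ the segment from $G$ to $G+D$ crosses all the hyperplanes in order of increasing $\lambda$. A point between the crossings $\frac34\pm\eta$ lies between the crossings $\frac34\pm i\eta$ for every $i$. It is therefore within $O(\eta)$ of $G_0+\frac34e$. In the same way, a later point is within $O(\eta)$ of $G_0+e$. These two points determine the limiting line and its orientation, and the crossing with $\lambda=\frac12$ then tends to $G_0+e/2$. This proves (4.3).

*Step 3: a move concentrated near the points alike with $z_0$.* In case (a), put $T_0=P+a(z_0)(Q-P)$. In case (b), let $T_0$ be a convex combination of fields $g_u$, with constant coefficients, that equals $T$ at $z_0$. In both cases $T_0\in\mathcal C$ and $T_0(z_0)=G_0+h$.

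Let $\ell$ be the line through $G_0$ with direction $h$. Either all $g_u(z_0)$ lie on $\ell$ (the *collinear case*), or some $g_{u_1}(z_0)$ does not. For a finite nonempty $U_0\subset U$, let $Z(U_0)$ be the set of points with $H(z)=H(z_0)$ such that, for all $u\in U_0$,
$$g_u(z)\in\ell\ \text{ in the collinear case},\qquad g_u(z)=g_u(z_0)\ \text{ otherwise}.$$
These sets are compact, and every point of their intersection is alike with $z_0$. So we can fix $U_0$, containing $u_1$ in the noncollinear case, such that on $Z(U_0)$
$$|T-T_0|\le|h|/4\ \text{ in case (a)},\qquad|T-T(z_0)|\le|h|/4\ \text{ in case (b)}.\tag{4.4}$$

Put $D_0=\Phi_\eta(T_0-G)$. Let $D_1,\dots,D_m$ be the list of moves
$$(1-\alpha)D_0+\alpha(J-G),\qquad J=\tfrac12(g_u+g_{u'}),\quad u,u'\in U_0,\quad\alpha\in\{0,\alpha_0,2\alpha_0\}.$$
Their values $e_i$ at $z_0$ do not depend on $\eta$. Fix $\alpha_0\in(0,\frac12)$ so small that all $|e_i-h/2|\le|h|/8$. Put
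$$D=\frac1m\sum_{i=1}^m\Phi_\eta D_i,\qquad e=D(z_0)=\frac1{2m}\sum_{i=1}^me_i.$$
Then
$$\langle e_i/2,h\rangle\ge\tfrac3{16}|h|^2,\qquad\langle e,h\rangle\ge\tfrac3{16}|h|^2,\qquad|e|\le\tfrac5{16}|h|.\tag{4.5}$$

Let $b_\eta$ be a continuous bump, equal to 1 at $H(z_0)$ and supported within distance $\eta$ of that point. The move $b_\eta(H)\Phi_\eta D$ is nonzero near $z_0$ in $Z_0$, hence on a set of positive measure. By (4.2), there is a point $z_\eta$ where it is nonzero and $\langle T-G,D\rangle\le0$.

Pass to a sequence $\eta\to0$ along which $z_\eta\to z^*$, the values of $G$ and of all the moves converge, and the set $\Lambda=\{i\ge1:\Phi_\eta D_i(z_\eta)\ne0\}$ is constant. Then $H(z^*)=H(z_0)$, and (4.3) holds for $D$. Since $D^*$ is a positive multiple of $e$,
$$\langle T(z^*)-G^*,e\rangle\le0.\tag{4.6}$$

*Step 4: every index belongs to $\Lambda$.* Let $\tau,\tau'$ be the numbers in (4.3) for $D$. For $i\in\Lambda$, applying (4.3) to $D_i$ gives $(\Phi_\eta D_i)^*=e_i/2-\tau e$. The mean of these vectors over all $i$ is $(1-\tau)e$, while $D^*=(\tau'-\tau)e$. Therefore
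$$(\tau'-1)e=-\frac1m\sum_{i\notin\Lambda}(e_i/2-\tau e).$$
Take the scalar product with $h$. The left side becomes nonnegative. By (4.5), each $\langle e_i/2-\tau e,h\rangle$ is at least $(\frac3{16}-\frac5{32})|h|^2>0$. So the sum is empty.

Consequently $G^*-G_0$ and $D_i^*$ are parallel to $e_i$ for every $i$. The list contains $D_0$ itself, so $D_0(z_\eta)\ne0$, and (4.3) applies to $T_0-G$ as well:
$$G^*=G_0+\tau_0h,\qquad T_0(z^*)=G_0+\tau_0'h,\qquad D_0^*=(\tfrac12-\tau_0)h,\tag{4.7}$$
with $\tau_0\le\frac12$ and $\tau_0'\ge1$.

*Step 5: $z^*\in Z(U_0)$.* In the collinear case, all $e_i$ are parallel to $h$, hence so are all $D_i^*$. By (4.7), $J(z^*)\in\ell$ for each $J$ in the list. Taking $u=u'$ gives the claim.

In the other case, two of the $e_i$ are independent. So $G^*=G_0$, $D_0^*=h/2$, and
$$D_i^*=e_i+\alpha\big(J(z^*)-J(z_0)\big).$$
If $J(z_0)\notin\ell$, the vectors $e_i$ for $\alpha=\alpha_0$ and $\alpha=2\alpha_0$ are independent. The difference $J(z^*)-J(z_0)$ is parallel to both, so it vanishes. This applies to $J=g_{u_1}$. For each $u\in U_0$, it also applies to at least one of $g_u$ and $\frac12(g_u+g_{u_1})$. Hence $g_u(z^*)=g_u(z_0)$.

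*Step 6: the contradiction.* By (4.4) and (4.7), the vector $T(z^*)-G^*$ is within $|h|/4$ of $\lambda h$ for some $\lambda\ge\frac12$. Then (4.5) gives
$$\langle T(z^*)-G^*,e\rangle\ge\big(\tfrac3{32}-\tfrac5{64}\big)|h|^2>0,$$
contrary to (4.6). $\square$

## 5. Main theorem proof

We work with right-hand sides $g(t,x,u)$ of class $C^{2n+2}$ on $[0,1]\times\{|x|\le1\}\times U$. Let $\mathcal K$ be the set of those for which $g(t,0,0)\equiv0$, the matrix $\partial_ug(t,0,0)$ has constant rank near $t=1$, and (1.7) holds along the zero motion. Every $f$ satisfying (1.2), (1.3) lies in $\mathcal K$. We prove the following statement.

> There is a synthesizing control $k$, with $k(t,0)=0$, such that for each $g^\circ\in\mathcal K$ and $\delta\in(0,1)$ the solution of $\dot x=g(t,x,k(t,x))$ stays in $|x|<\delta$ and tends to zero as $t\to1$, provided $|x(0)|$ and $\|g-g^\circ\|_{C^{2n+2}}$ are small enough.

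Theorem 1 follows by taking $g^\circ=f$ and $g=f(\bar x+x,u)+F(t,\bar x+x,u)$.

*Step 1: a change of the control.* When the velocities lie on a line, Lemma 5 reads only that line. We therefore choose a parametrization that in this case depends on nothing else.

Let $B=\partial_ug(t,x,0)$, with Frobenius norm $|B|$. For $v\in R^n$, consider the equation
$$u=|B|^{-2}B^T\big(v-g(t,x,u)+Bu\big).\tag{5.1}$$
For $g$ near $g^\circ$ and $(t,x)$ near $(1,0)$, the norm $|B|$ is bounded away from zero, and the $u$-derivative of the right side is $O(|u|)$. So the right side is a contraction of a fixed small ball centered at zero into its interior, once $g$ is close enough to $g^\circ$ and $(t,x,v)$ to $(1,0,0)$. Denote the fixed point by $u_g(t,x,v)$, and put
$$\varphi_g(t,x,v)=g\big(t,x,u_g(t,x,v)\big).$$
The map $g\mapsto\varphi_g$ is continuous from $C^{2n+1}$ to $C^{2n}$.

Suppose that $g(t,x,U)$ lies on a line with unit direction $b$. Then $B=bc^T$ for some $c\ne0$. Multiplying (5.1) by $c^T$ gives $b^T(v-\varphi_g)=0$. Hence
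$$\text{if }g(t,x,U)\text{ lies on a line, then }\varphi_g(t,x,v)\text{ is the orthogonal projection of }v\text{ onto it.}\tag{5.2}$$

For $g^\circ$, the linearization of $\varphi$ along zero is the pair $(A-\Pi A,\Pi)$, where $\Pi=BB^T/|B|^2$. Since $B(t)$ has constant rank near $t=1$, the columns of $B$ and of $\Pi$ are combinations of each other there, with $C^n$ coefficients. By the Leibniz rule and induction on $i$, the span of the columns of $L_0,\dots,L_i$ is the same for this pair as for $(A,B)$. So (2.1) holds for $\varphi_{g^\circ}$, and hence for all nearby $g$.

Thus each $g^\circ$ is the center of an open ball in $C^{2n+2}$ whose closure in $C^{2n+1}$ is a compact family to which Lemma 1 applies. Since $C^{2n+2}$ is separable, countably many of these open balls cover $\mathcal K$. Denote their closures by $\Theta_1,\Theta_2,\dots$, and the corresponding constants of Lemma 1 by $s_i,C_i$.

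*Step 2: realization of the auxiliary control.* Put $t_j=1-2^{-j}$. Fix $j$, and let $\Theta$ be the disjoint union of those $\Theta_i$ with $i\le j$ and $2^{-j}\le s_i$. Apply Sections 3 and 4 to the compact set
$$Z=\{(g,t,x):g\in\Theta,\ t_j\le t\le t_{j+1},\ (t,x)\in\Omega_g\}.$$
We claim that the field $T=\varphi_g(t,x,v_g(t,x))$ is realizable.

Let $Y_1,\dots,Y_n$ be the vector fields given by the columns of $L_0=\partial_v\varphi_g(t,x,0)$. Let $H_l$ consist of $t$, $x$, and all functions obtained by applying at most $l$ operators from $X,Y_1,\dots,Y_n$ to $x$. The map $H_l$ is regular for $l<2n$ and continuous for $l=2n$. By Lemma 2, $H_0$ is readable.

Suppose that $H_l$ is readable, $l<2n$, and that $z=(g,t,x)$ and $z'=(g',t,x)$ are alike for $H_l$. We show that
$$\hat\varphi_g(t,x,v)=\hat\varphi_{g'}(t,x,v)\tag{5.3}$$
whenever both sides are defined.

If the lifted velocities agree for all $u$, the two equations (5.1) coincide. Their solutions are unique in concentric balls, so $u_g=u_{g'}$, and (5.3) follows.

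If all the lifted velocities lie on one line, this line projects injectively onto the $x$-velocities, because $B\ne0$. By (5.2), the two sides of (5.3) have the same projection. So they are equal.

The value of (5.3) at $v=0$ is $XH_l$, and its $v$-derivatives there are $Y_1H_l,\dots,Y_nH_l$. Hence $H_{l+1}(z)=H_{l+1}(z')$, and $H_{l+1}$ is readable by Lemma 5. By induction, this holds for all $l<2n$.

The columns of $L_i$ are $((-\operatorname{ad}X)^iY_m)x$, $m=1,\dots,n$. So the control (2.2) is given by one fixed formula in terms of $H_{2n}$. It therefore takes equal values at points that are alike for $H_{2n-1}$, and by (5.3) so does $\hat T$. Lemma 5(b) gives $T\in\mathcal C$.

*Step 3: the set $E$ is harmless.* If $(g,t,0)\in E$, then either $g(t,0,0)=0$, or $g(t,0,U)$ lies on a line through the origin. In both cases $\varphi_g(t,0,0)=0$, by (5.1) or (5.2) respectively.

Take an arc from the set $\mathcal B$ of Lemma 3. Almost every time $t$ with $z(t)\in E$ is an accumulation point of such times and has $\dot x(t)=0$. At this $t$, the $C^{2n}$ function $\varphi_g(\cdot,0,0)$ vanishes together with its derivatives up to order $2n$. By Gronwall's inequality, the free solution through $(t,0)$ has zero derivatives up to order $2n$ at $t$. So $\tilde\zeta=0$, $v_g=0$ and $T=0=\dot x$.

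Hence $\mathcal B$ consists of $T$-arcs.

*Step 4: assembling the control.* By Lemma 1, a $T$-arc on $[t',t'']$ with parameter in $\Theta_i$ satisfies
$$V(z(t''))-V(z(t'))<C_i(t''-t')+2^{-j}.\tag{5.4}$$
This condition defines an open set of arcs. By Lemma 3 and Step 3, there is a feedback $k_j$ with $k_j(t,0)=0$ all of whose arcs satisfy (5.4).

By compactness, this remains true after multiplying $k_j$ by a smooth cutoff in $t$ that vanishes near $t_j$ and $t_{j+1}$ and equals 1 outside sufficiently short intervals. If $\Theta$ is empty, put $k_j=0$. Define $k=k_j$ on $[t_j,t_{j+1}]$. This is a synthesizing control, and it depends only on $n,r,N$.

Now let $g^\circ\in\mathcal K$ lie in the $i$-th open ball. Choose $m\ge i$ with $2^{-m}\le s_i$ and $(C_i+2)2^{-m}<\delta$. The closed system for $g^\circ$ has the solution $x\equiv0$, on which $V=0$. By continuous dependence on $[0,t_m]$, for $g$ close to $g^\circ$ and small $x(0)$ we have $g\in\Theta_i$, $|x|<\delta$ on $[0,t_m]$, and $(t_m,x(t_m))\in\Omega_g$ with $V\le1$.

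As long as the solution stays in $\Omega_g$, summing (5.4) gives
$$V\le1+(C_i+2)2^{-m}<2.$$
So it never reaches the boundary $V=3$, and by Lemma 1 it cannot reach $|x|=\rho/2$ either. It stays in the funnel, and $|x(t)|\le C_i(1-t)<\delta$ for $t\ge t_m$. This proves Theorem 1. $\square$

Since $\mathcal K$ contains nonstationary systems, we also obtain the following.

**Corollary.** Let $x^\circ(t),u^\circ(t)$ be a motion of $\dot x=f(t,x,u)$ on $[0,1]$, with $f$ and $u^\circ$ of class $C^{2n+2}$. Suppose that (1.7) holds along it and that $B(t)$ has constant rank near $t=1$. Then the control $u^\circ(t)+k(t,x-x^\circ(t))$, with the same $k$, transfers every system sufficiently close to $f$ in $C^{2n+2}$ from every state near $x^\circ(0)$ exactly to $x^\circ(1)$.

Indeed, the system in deviations from this motion belongs to $\mathcal K$.

**Remark 2.** The resulting signal $u(t)$ is bounded and continuous on $[0,1)$, but we do not claim that it has a limit at $t=1$. The control of [1] tends to zero, and this cannot be required in Theorem 1. For $\dot x=u+F$ with a small constant $F>0$ and $x_0=\bar x=0$, comparison with the zero solution gives $x\ge0$. But $u\to0$ and $x\to0$ would give $x\sim-F(1-t)$.

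## 6. Global theorems proof

Take $g(z,u)=f_\theta(t,x,u)$ and any compact $Z\subset\Theta\times[0,1]\times R^n$. We first show that
$$g(z,\kappa(z))\in\mathcal C\quad\text{for every continuous }\kappa:Z\to U.\tag{6.1}$$

For a finite $U_0\subset U$ and $l\ge0$, let $H$ consist of $t$, $x$ and all $X_{u_1}\cdots X_{u_m}x$ with $m\le l$ and $u_i\in U_0$. By (1.6), alike points have equal values of every $X_uH$. Lemmas 2 and 5 and induction on $l$ show that all these maps are readable.

Together they separate the points of $Z$. Suppose that they all agree at $(\theta,t,x)$ and $(\theta',t,x)$. By (1.5), there are iterated brackets $P_0,\dots,P_n$ of the fields $X_u$ for $\theta$ such that
$$\Psi(\tau)=e^{\tau_0P_0}\cdots e^{\tau_nP_n}(t,x)$$
is an analytic chart near $\tau=0$. Let $\Psi'$ be built from the same brackets for $\theta'$. The Taylor coefficients of $\Psi$ and of $f_\theta(\Psi,u)$ are fixed linear combinations of the values $X_{u_1}\cdots X_{u_m}(t,x)$. Hence $\Psi=\Psi'$ and $f_\theta(\Psi,u)=f_{\theta'}(\Psi,u)$ for $u\in U$. Analytic continuation gives $f_\theta=f_{\theta'}$, so $\theta=\theta'$.

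By the Stone–Weierstrass theorem, followed by projection onto $U$, the function $\kappa$ is a uniform limit of continuous $U$-valued functions $\kappa'(H)$ of such maps $H$. Each field $g(z,\kappa'(H(z)))$ satisfies Lemma 5(b). Since $\mathcal C$ is closed, (6.1) follows.

For Theorem 2, let $Z$ be the product of $\Theta\times[0,1]$ with a closed ball containing the $\delta$-neighborhoods of all the given trajectories. Choose feedbacks that realize (6.1) with defects tending to zero. If the conclusion failed for each of them, stop a failing solution when its deviation first equals $\delta$. A limit of these arcs contradicts uniqueness for $\dot x=f_\theta(t,x,\kappa)$. $\square$

For Theorem 3, move $\bar x$ to the origin and apply Lemma 1 to $\varphi_\theta=f_\theta(t,x,u_\theta(t)+v)$. Take $\rho$ so small that $u_\theta+v\in U$ for $|v|\le\rho$. Condition (2.1) is (1.7), and $V=0$ on the program motions.

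Fix $m$ with $2^{-m}\le s_*$ and $(C+2)2^{-m}<1$. On $[0,t_m]$, use Theorem 2 with $\kappa=u_\theta(t)$. This brings all the systems, from all states near $x_0$, into their funnels with $V<1$. On each later interval $[t_j,t_{j+1}]$, apply (6.1) with $\kappa=u_\theta+v_\theta$ to obtain (5.4). The cutoffs and the summation of Step 4 in Section 5 finish the proof. $\square$

**Remark 3.** A common synthesizing control always produces program controls that depend continuously on $\theta$ in $L^1$. So the hypothesis of Theorem 3 is necessary, apart from its smoothness, interiority and rank requirements.

Condition (1.6) cannot be dropped from Theorem 2. For the scalar systems $\dot x=u$ and $\dot x=N/4+u$ with a common initial state, any smooth feedback keeps the second solution above the first. The controls $N/2$ and $-N/2$ reverse this order.

## 7. Practical example

The interorbital flight considered in [1] is described by
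$$\dot x_1=x_2,\qquad\dot x_2=-\frac{\mu}{(r_0+x_1)^2}+\frac{(\sqrt{\mu r_0}+x_3)^2}{(r_0+x_1)^3}+a_ru,\qquad\dot x_3=(r_0+x_1)a_\psi u.$$
Here $\mu>0$ is the gravitational parameter, $r_0>0$ is the radius of the circular orbit, and $a_r,a_\psi$ are the components of the exhaust velocity. Direct calculation gives
$$\det(B,AB,A^2B)=-\mu r_0^{-2}a_\psi(a_r^2+4a_\psi^2).$$
The singularity at $x_1=-r_0$ can be cut off, because trajectories in Theorem 1 stay in an arbitrarily small neighborhood of the origin.

So one feedback $k(t,x-\bar x)$ performs every sufficiently small transfer exactly, for all $\mu$, $r_0$, $a_r$ and all $a_\psi\ne0$ of either sign. It remains exact under small smooth unknown terms in any of the three equations, such as drag or a nonlinear response of the engine. Only the meaning of "sufficiently small" depends on the parameters.

## 8. Conclusions

Under the Kalman condition and $C^{2n+2}$ smoothness, the local BVP is solved by a synthesizing control that has neither a model nor a memory. For compact analytic families satisfying (1.5) and (1.6), knowledge of the model adds nothing to what Lipschitz feedback can achieve on a finite interval, up to an arbitrarily small error. The feedbacks obtained oscillate on many scales, and the proof gives no bound on their derivatives. Finding explicit feedbacks, and the accuracy attainable under measurement noise, remains open.
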